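# The Exact Worst-Case Accuracy of Approximate Proximal Point Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a deterministic algorithm can compute a resolvent point $J_tu$ of an arbitrary maximal monotone operator on an infinite-dimensional Hilbert space from $N$ proximal subproblems solved with relative errors. The best worst-case relative error is found exactly, for every $N$, all prescribed proximal parameters and all prescribed tolerances in $(0,1)$. It is attained by the three-term correction step of Huang, Liu and Gao, with different coefficients. For a constant tolerance $\sin\theta$, prescribed parameters bounded away from zero leave an explicit positive error however many subproblems are solved. The best parameters give an error asymptotic to $\tan\theta/\sqrt N$. This optimal error is also the exact limit for computing the nearest zero of a normal cone operator. Consequences for convex programs and variational inequalities are given.

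## 1. Introduction

Consider a maximal monotone operator $T$ on a real Hilbert space $H$ and the inclusion
$$0\in T(z).\tag{1.1}$$
Fix an anchor $u\in H$ and write $J_t=(I+tT)^{-1}$. If (1.1) is solvable, then $J_tu$ tends to the solution nearest to $u$ as $t\to\infty$ [2]. The proximal point algorithm [3] may converge only weakly [4], and its anchored variants, which follow Halpern [5], use this limit to obtain strong convergence.

A standard way to accept an inexact solution $\tilde u^k$ of the proximal subproblem is
$$u^k+e^k\in\tilde u^k+\beta_kT(\tilde u^k),\qquad \|e^k\|\le\eta_k\|u^k-\tilde u^k\|.\tag{1.2}$$
Solodov and Svaiter [6, 7] showed that the tolerance need not vanish if one then corrects along $d^k=u^k-\tilde u^k+e^k$. Building on Qin et al. [8], Huang, Liu and Gao [1] proposed the step
$$u^{k+1}=\lambda_ku+\delta_kP_C[u^k-\alpha_kd^k]+\gamma_k\tilde u^k,\qquad\lambda_k+\delta_k+\gamma_k=1,\tag{1.3}$$
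where $P_C$ is the projection onto a closed convex set and
$$\alpha_k=\langle u^k-\tilde u^k,d^k\rangle/\|d^k\|^2.\tag{1.4}$$
Their theorem gives strong convergence to the nearest solution, without a rate. It assumes $\beta_k\to\infty$, $\sup\eta_k<1$, $\lambda_k\to0$, $\sum\lambda_k=\infty$, $\sum\delta_k<\infty$ and $\sum\|e^k\|<\infty$. They motivate (1.3) by its fuller use of the available information. This raises the question of what could be achieved by using all of that information.

Exact answers to such questions are known for the residual when resolvents are exact; see Park and Ryu [9] and Jia et al. [10]. Barré et al. [11] analyzed and optimized inexact proximal methods for convex function values. For the nearest solution, Pang [12] proved an $O(N^{-1/2})$ rate for Haugazeau's method under linear regularity, with lower bounds in a model of projection algorithms. Barros et al. [13] obtained rates for Halpern iterations under Hölder error bounds. We know of no earlier exact bound over all algorithms based on (1.2).

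We prove the following for deterministic algorithms and worst-case relative error.

1. For all prescribed $\beta_k$ and $\eta_k$, the least error in computing $J_tu$ is given by a scalar recursion (Theorem 3.6). No regularity of $T$ is assumed. A step of the form (1.3) with precomputed real coefficients attains it, so no more general correction can do better.
2. If $\eta_k=\sin\theta$ and the prescribed $\beta_k$ are bounded away from zero, the error has an explicit positive floor. If all $\beta_k\ge t\cos\theta$, no number of subproblems beats a single one with parameter $t\cos\theta$ (Corollary 3.7).
3. If the algorithm chooses the $\beta_k$, the recursion has a closed form. The same value is optimal for the nearest zero of a normal cone operator. There it is attained for arbitrary $\beta_k$ by (1.3)–(1.4) with weights in $[0,1]$ (Theorem 3.8).

The lower bounds use resisting oracles, as in [14, 15]. The upper bound encloses the intersection of two balls in a third, as in geometric descent [16].

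Section 2 fixes the model, and Section 3 proves the main results. Section 4 treats convex programs and variational inequalities, Section 5 gives numerical values, and Section 6 concludes.

We always assume that $H$ is infinite-dimensional and that the tolerances $\eta_k=\sin\theta_k$, with $0<\theta_k<\pi/2$, are prescribed. The upper bounds hold in every dimension, and dimension $3N+2$ suffices for the $N$-step lower bounds. Except in Theorem 4.2, we take $C=H$.

## 2. Preliminaries

**Definition 2.1.** An *answer* to the query $(x,\beta)\in H\times(0,\infty)$ with tolerance $\eta$ is a pair $(y,v)$ with $v\in T(y)$ and
$$\|y+\beta v-x\|\le\eta\|x-y\|.\tag{2.1}$$
This is (1.2) with $x=u^k$, $y=\tilde u^k$ and $\beta v=d^k$.

**Definition 2.2.** An *$N$-step method* makes queries numbered $0,\dots,N-1$ and then outputs a point. Each query and the output are arbitrary deterministic functions of $u$ and the earlier answers. The method has *relative error* $\varepsilon$ for a target $z=z(T)$ on a class of operators if
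$$\|\text{output}-z\|\le\varepsilon\|u-z\|$$
for every $T$ in the class and all possible answers.

**Lemma 2.3.** *Put $p=x-y$, $d=\beta v$ and $b=\beta/(1-\eta^2)$. Then (2.1) is equivalent to $\|p-bv\|\le\eta b\|v\|$. If it holds and $\alpha=\langle p,d\rangle/\|d\|^2$, with $\alpha=1$ when $d=0$, then*
$$\alpha>0,\qquad\|p-\alpha d\|\le\eta\|p\|,\qquad\|\alpha d\|^2\ge(1-\eta^2)\|p\|^2.$$

*Proof.* The equivalence follows from
$$\|p-\beta v\|^2-\eta^2\|p\|^2=(1-\eta^2)\big(\|p-bv\|^2-\eta^2b^2\|v\|^2\big).$$
Under (2.1), $p$ and $d$ vanish together and $\langle p,d\rangle\ge(1-\eta)\|p\|^2$. The rest follows because $\alpha d$ is the projection of $p$ onto $\mathbb Rd$. ∎

**Lemma 2.4** (Debrunner and Flor [17]). *Let $V$ be a Euclidean space, $K\subset V$ a nonempty compact convex set, $G\subset K\times V$ a monotone set, and $\Phi:K\to V$ a continuous map. Then $G\cup\{(w,\Phi(w))\}$ is monotone for some $w\in K$.*

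In the lemmas and proofs of Section 3 we normalize $u=0$ and $t=1$, by translating and replacing $T,\beta$ with $tT,\beta/t$. We write answers as $(y,-w)$. The point $z=J_10$ is characterized by $-z\in T(z)$, so monotonicity gives
$$\langle y-z,w-z\rangle\le0.\tag{2.2}$$
By Lemma 2.3, criterion (2.1) becomes
$$\|y-x-bw\|\le\eta b\|w\|.\tag{2.3}$$

## 3. The Algorithm and Worst-Case Analysis

We first state the method that is optimal when the proximal parameters can be chosen freely.

**Algorithm 3.1.** Given $u\in H$ and $t>0$, set $\rho_0=1$ and $c^0=u$. For $k\ge0$ define
$$\begin{gathered}\sigma_k=\min\{\rho_k,1-\cos\theta_k\},\qquad M_k=\frac{\sigma_k\cot^2\theta_k}{1-\sigma_k},\qquad\rho_{k+1}=(1-M_k)\sigma_k,\\ \ell_k=\frac{M_k}{1-M_k},\qquad s_k=\frac{\ell_k}{1-\sigma_k}.\end{gathered}\tag{3.1}$$
Solve (1.2) at $u^k=s_ku+(1-s_k)c^k$ with $\beta_k=t\ell_k$. With $\alpha_k=1$, set
$$c^{k+1}=(1-M_k)(u^k-\alpha_kd^k)+M_k\tilde u^k.\tag{3.2}$$
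The output after $N$ steps is $c^N$. In the *cone variant*, the $\beta_k>0$ are arbitrary and $\alpha_k$ is given by (1.4).

**Remark 3.2.** The numbers $M_k$ and $s_k$ increase with $\sigma_k$. At $\sigma_k=1-\cos\theta_k$ they equal $\cos\theta_k/(1+\cos\theta_k)$ and $1$. Hence Algorithm 3.1 has the form (1.3), with the weights
$$\lambda_k=s_{k+1},\qquad\delta_k=(1-s_{k+1})(1-M_k),\qquad\gamma_k=(1-s_{k+1})M_k$$
all in $[0,1]$. For a constant tolerance $\eta=\sin\theta$,
$$\rho_1=\tan^2\frac\theta2,\qquad\frac1{\rho_{k+1}}=\frac1{\rho_k}+\frac{1-\eta^2}{\eta^2-\rho_k}\quad(k\ge1).\tag{3.3}$$
Thus $N\rho_N\to\tan^2\theta$, $\lambda_k\sim\gamma_k\sim1/k$ and $\delta_k\to1$. The corrector therefore receives almost all the weight, whereas [1] requires its weights to be summable.

For prescribed parameters $\beta_k>0$, define
$$b_k=\frac{\beta_k}{t(1-\eta_k^2)},\qquad D_k=\{(\ell,\psi)\in\mathbb R^2:(\ell-b_k)^2+\psi^2\le\eta_k^2b_k^2\}.$$
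Set $r_0=1$. Let $r_{k+1}$ be the largest $r\ge0$ for which there are $a,g\in\mathbb R$ and $(\ell,\psi)\in D_k$ with
$$a^2+g^2+r^2=1,\qquad g\ge\sqrt{1-r_k^2},\qquad a(1-\ell)+g\psi\ge2r\sqrt\ell.\tag{3.4}$$
The maximum exists by compactness. We have $\ell>0$ on $D_k$, and small $r>0$ are feasible with $a=0$. Hence $0<r_{k+1}\le r_k$ and $r_1<1$.

Both the optimal method and the worst case will be built from numbers $a\in\mathbb R$, $g\ge0$, $r,\ell,B>0$ and $\nu\ge\mu>0$ that satisfy
$$r^2=\ell B^2=1-a^2-g^2,\qquad1-\ell=\nu a,\qquad\nu a^2+\mu g^2=2\ell B,\tag{3.5}$$
$$b=\ell+\mu(a+B),\qquad\eta^2b^2=\mu^2\big(g^2+(a+B)^2\big).\tag{3.6}$$
We call such numbers *tangency data* for $(b,\eta)$.

**Lemma 3.3.** *If $r_{k+1}<r_k$, there are tangency data for $(b_k,\eta_k)$ with $r=r_{k+1}$ and $g\ge g_0:=\sqrt{1-r_k^2}$, such that $\nu=\mu$ whenever $g>g_0$.*

*Proof.* First let $k=0$, and write $\omega=\ell+i\psi$. By the Cauchy–Schwarz inequality and the symmetry of $D_0$, a value $r$ is feasible exactly when $|1-\omega|^2(1-r^2)\ge4r^2\ell$ for some $\omega\in D_0$. Therefore
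$$r=r_1=\max_{\omega\in D_0}\frac{|1-\omega|}{|1+\omega|}.$$
The image of $D_0$ under $\omega\mapsto(1-\omega)/(1+\omega)$ is a disc symmetric about the real axis. So the maximum is attained at a real boundary point $\ell\ne1$.

Take $g=0$, and let $a=\pm2\sqrt\ell/(1+\ell)$ have the sign of $1-\ell$. With $B=r/\sqrt\ell$ and $\nu=(1-\ell)/a$, we obtain (3.5). The disc $|1-\omega|\le r|1+\omega|$ has centre
$$(\ell+1/\ell)/2=\ell+\nu(a+B).$$
It contains $D_0$ and shares the boundary point $\ell$ with it. Hence $b_0=\ell+\mu(a+B)$ for some $0<\mu\le\nu$, and $\eta_0b_0=|b_0-\ell|$. This is (3.6).

Now let $k\ge1$, so that $g_0>0$. Fix $r=r_{k+1}$ and consider
$$\Psi=a(1-\ell)+g\psi-2r\sqrt\ell$$
on the product of $D_k$ with the arc $a^2+g^2=1-r^2$, $g\ge g_0$. Its maximum is $0$. Indeed, since $r<r_k$, at a point with $\Psi>0$ we could slightly decrease $|a|$, or $g$ if $a=0$, and increase $r$.

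Fix a maximizer and put $B=r/\sqrt\ell$. The gradient of $\Psi$ in $(\ell,\psi)$ is $(-a-B,g)$, which is nonzero. It is therefore an outward normal to $D_k$:
$$(\ell-b_k,\psi)=\mu(-a-B,g),\qquad\mu>0.$$
This gives (3.6).

On the arc, the active constraints have independent gradients, because $g=g_0$ implies $a\ne0$. The Lagrange conditions give
$$(1-\ell,\psi)=\nu(a,g)-(0,\chi),$$
where $\chi\ge0$, and $\chi=0$ if $g>g_0$. Since $\psi=\mu g$, we have $\nu\ge\mu$, with equality if $g>g_0$. Finally, $\Psi=0$ is the last equation in (3.5). ∎

**Lemma 3.4.** *Given tangency data for $(b,\eta)$, put*
$$M=\frac1{2+\nu B},\qquad A=(\nu-\mu)BM.$$
*Suppose that $\nu=\mu$ or $\|c-z\|^2\le(1-g^2)\|z\|^2$. If $(y,w)$ satisfies (2.2) and (2.3) with $x=a(\nu-\mu)c$, then $c'=Ac+M(y+w)$ satisfies $\|c'-z\|\le r\|z\|$.*

*Proof.* We have $A+M(2+\mu B)=1$, so $0\le A<1$. By (3.5),
$$Ag^2+2M=g^2+M(2a^2+2\ell B^2-\mu Bg^2)=g^2+a^2=1-r^2.$$
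Expanding the squares now gives
$$r^2\|z\|^2-\|c'-z\|^2=A\big((1-g^2)\|z\|^2-\|c-z\|^2\big)-2M\langle y-z,w-z\rangle+Q,$$
where $Q=A\|c\|^2+2M\langle y,w\rangle-\|c'\|^2$. The first two terms on the right are nonnegative, so it suffices to prove $Q\ge0$.

Put
$$q=y-a(\nu-\mu)c-bw,\qquad P=\|q\|^2-\eta^2b^2\|w\|^2,\qquad E=\frac{\mu BM}{\eta^2b^2}>0.$$
By (2.3), $P\le0$. It is thus enough to show that $Q+EP$ is positive semidefinite as a quadratic form in $(c,y,w)$, and this can be checked on $\mathbb R^3$. There
$$\tfrac12\nabla Q=\big(A(c-c'),\,M(w-c'),\,M(y-c')\big).$$

At $\xi_1=(1,1+\mu B,1)$, equations (3.5) and (3.6) give $c'=1$ and $q=0$. Hence
$$\tfrac12\nabla Q=(0,0,\mu BM),\qquad\tfrac12\nabla P=(0,0,-\eta^2b^2).$$
At $\xi_2=(0,a-\ell B,a+B)$ they give $c'=a$ and $q=-\mu g^2-\mu(a+B)^2=-\eta^2b^2/\mu$. Hence
$$\tfrac12\nabla Q=BM\big(-a(\nu-\mu),1,-\ell\big),\qquad\tfrac12\nabla P=-\frac{\eta^2b^2}{\mu}\big(-a(\nu-\mu),1,-\ell\big).$$
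So $\xi_1$ and $\xi_2$ lie in the kernel of $Q+EP$. Together with $(1,0,0)$ they form a basis, the determinant being $B(1+b)$. At $(1,0,0)$ the form equals $A-A^2+Ea^2(\nu-\mu)^2\ge0$. ∎

**Lemma 3.5.** *For every $N$-step method, even one that chooses its parameters adaptively, there are a proper closed convex function $f$ and answers for $T=\partial f$ such that the minimizer $z$ nearest to $u$ satisfies*
$$\|u-z\|=1,\qquad\|\mathrm{output}-z\|\ge\sqrt{\rho_N}.$$
*One can take $f$ to be either the indicator function of a polyhedron or a finite function with Lipschitz gradient.*

*Proof.* Take $\sigma_0,\dots,\sigma_{N-1}$ from (3.1), and in this proof put $\sigma_N=\rho_N$ and $\sigma_{N+1}=0$. These numbers decrease strictly. Let $a_k=\sqrt{\sigma_k-\sigma_{k+1}}$.

Denote the query points by $x^0,\dots,x^{N-1}$ and the output by $x^N$. Fix a unit vector $h_0$. Once $x^k$ is known, choose a unit vector $h_{k+1}$ orthogonal to $h_0,\dots,h_k,x^0,\dots,x^k$. Define
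$$z_k=\sqrt{1-\sigma_0}\,h_0+\sum_{j<k}a_jh_{j+1},\qquad m_k=z_k+\frac{\sigma_k}{a_k}h_{k+1},\qquad z=z_{N+1}=m_N.$$
Then $\|z_k\|^2=1-\sigma_k$, and $\langle m_j,z_k\rangle=1$ for $j<k$. For $k<N$ we have $a_k^2\ge M_k\sigma_k$, that is,
$$\sigma_k/a_k\le\|z_k\|\tan\theta_k.\tag{3.7}$$

Fix $\epsilon\ge0$ in advance and let
$$f(y)=\sup_{\pi\in\mathbb R_+^{N+1}}\Big\{\sum_{i=0}^N\pi_i\big(1-\langle m_i,y\rangle\big)-\frac\epsilon2\sum_{j=0}^N\Big(\sum_{i\ge j}\pi_i\Big)^2\Big\}.\tag{3.8}$$
This function is nonnegative and vanishes exactly on
$$S=\{y:\langle m_i,y\rangle\ge1,\ 0\le i\le N\}.$$
For $\epsilon=0$ it is the indicator function of $S$. For $\epsilon>0$ the penalty is positive definite, so $f$ is finite with Lipschitz gradient. In both cases $\partial f(y)$ consists of the vectors $-\sum\pi_im_i$ with $\pi$ a maximizer. Since $z=m_N$ is a unit vector in $S$, we have $P_S0=z$.

Let $f_k$ be defined like $f$, from the $k+1$ vectors $m_0,\dots,m_{k-1},z_k$. Given the query $(x^k,\beta)$, put $b=\beta/(1-\eta_k^2)$ and $y=(I+b\,\partial f_k)^{-1}x^k$. Then
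$$y-x^k=b\Big(\sum_{j<k}\pi_jm_j+\pi_kz_k\Big)$$
for a maximizer $\pi$ in the definition of $f_k(y)$. Return $(y,-w)$, where $w=\sum_{j\le k}\pi_jm_j$. This pair uses only vectors that have already been chosen.

The point $y$ is orthogonal to $h_{k+1},\dots,h_{N+1}$. Hence $\langle m_i,y\rangle=\langle z_k,y\rangle$ for all $i\ge k$. In (3.8), moving all the mass from indices $i>k$ to index $k$ therefore preserves the linear part and does not increase the penalty. So $\pi$, padded with zeros, is a maximizer in (3.8), and $-w\in\partial f(y)$.

Taking the inner product with $z_k$ shows that $\|y-x^k\|\ge b\pi_k\|z_k\|$. Also,
$$bw=(y-x^k)+b\pi_k(\sigma_k/a_k)h_{k+1}$$
is an orthogonal sum. By (3.7), its second term has norm at most $\|y-x^k\|\tan\theta_k$, and hence at most $\|bw\|\sin\theta_k$. This is (2.3), so the answer is valid.

Finally, $\|x^N-z\|\ge\langle z-x^N,h_{N+1}\rangle=\sqrt{\rho_N}$. ∎

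We can now prove the main result.

**Theorem 3.6.** *Let $t>0$, $\beta_k>0$ and $\eta_k\in(0,1)$ be prescribed. On the class of all maximal monotone operators, the least relative error of an $N$-step method for the target $J_tu$ is exactly $r_N$. It is attained by a recursion of the form (1.3) with precomputed real coefficients $\lambda_k,\delta_k,\gamma_k,\alpha_k$.*

*Proof.* The argument consists of three claims.

*Claim 1. The error $r_N$ is attainable.*

Start with $c^0=0$, and suppose that $\|c^k-z\|\le r_k\|z\|$. If $r_{k+1}=r_k$, query $c^k$ and keep $c^{k+1}=c^k$. Otherwise take the data of Lemma 3.3, query $u^k=a(\nu-\mu)c^k$, and set $c^{k+1}=Ac^k+M(y+w)$. Either $\nu=\mu$ or $1-g^2=r_k^2$, so Lemma 3.4 gives $\|c^{k+1}-z\|\le r_{k+1}\|z\|$.

If $a\ne0$, then $Ac^k=(BM/a)u^k$. If $a=0$, then $g>g_0$, so $A=0$ and $u^k=0$. Since $y=\tilde u^k$ and $w=-d^k/\beta_k$, the next query and the output have the form (1.3).

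*Claim 2. For any method and any $k\le N$, one can respond to the first $k$ queries with pairs $(y_j,-w_j)$ satisfying (2.3) so that the following holds. There is a finite-dimensional subspace $V_k$ containing all $y_j,w_j$ and a vector $z_k$ with $\|z_k\|^2=1-r_k^2$, such that for $i,j<k$,*
$$\langle y_i-y_j,w_i-w_j\rangle\le0,\qquad\varphi_k(y_j,w_j)\le0,\qquad\langle w_j,z_k\rangle\ge0,\tag{3.9}$$
*where $\varphi_k(y,w)=\langle y,w\rangle-\langle y+w,z_k\rangle+1$.*

Start with $V_0=\{0\}$ and $z_0=0$. For the inductive step, write $r=r_{k+1}$, $b=b_k$ and $\eta=\eta_k$. We need $a\in\mathbb R$, $g\ge\|z_k\|$ and $\ell,B,\mu>0$ such that
$$\begin{gathered}r^2=\ell B^2=1-a^2-g^2,\qquad a(1-\ell)+\mu g^2=2\ell B,\\ (b-\ell)^2+\mu^2g^2\le\eta^2b^2,\qquad g^2+a^2+aB\ge0.\end{gathered}\tag{3.10}$$

If $r=r_k$, a solution of (3.4) has $a=0$ and $g>0$. Take $B=r/\sqrt\ell$ and $\mu=2\ell B/g^2$. Then $\mu g\le\psi$, and (3.10) holds.

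If $r<r_k$, use Lemma 3.3. Only the last inequality needs proof, and only for $a<0$. In that case $\nu|a|=\ell-1$ and $2\ell B\le\nu(a^2+g^2)$, so
$$|a|B\le\frac{\ell-1}{2\ell}(a^2+g^2)\le a^2+g^2.$$

Let $x$ be the next query point. Choose $c$ with $c-z_k\perp V_k$ and $\|c\|=g$. Then choose a unit vector $h$ orthogonal to $V_k$, $c$ and $x$. Put
$$V_{k+1}=V_k+\operatorname{span}\{c,x,h\},\qquad z_{k+1}=c+ah.$$
The earlier pairs still satisfy (3.9) with index $k+1$, because $z_{k+1}-z_k\perp V_k$.

Introduce the auxiliary pair
$$y_*=(1+\mu B)c+(a-\ell B)h,\qquad w_*=c+(a+B)h.$$
By (3.10), $\langle y_*,w_*\rangle=1$ and $\langle w_*,z_{k+1}\rangle\ge0$. The first of these gives, for all $y$ and $w$,
$$\varphi_{k+1}(y,w)-\langle y-y_*,w-w_*\rangle=B\big(\mu\langle w,c\rangle-\ell\langle w,h\rangle+\langle y,h\rangle\big).\tag{3.11}$$
For an earlier pair, the right side is $B\mu\langle w_j,z_k\rangle\ge0$. Thus $\langle y_j-y_*,w_j-w_*\rangle\le0$, and the set
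$$G=\{(w_j,-y_j):j<k\}\cup\{(w_*,-y_*)\}$$
is monotone.

Define a linear map on $V_{k+1}$ by
$$Lw=bw-\langle w,(b-\ell)h+\mu c\rangle h.$$
By (3.10), $\|L-bI\|\le\eta b$. Apply Lemma 2.4 to $G$ with
$$K=\operatorname{conv}\{w_0,\dots,w_{k-1},w_*\},\qquad\Phi(w)=-x-Lw.$$
Call the resulting point $w_k$, and put $y_k=x+Lw_k$.

This pair satisfies (2.3) and the first inequality in (3.9). The third inequality holds because $w_k\in K$. For the second, note that $\langle y_k,h\rangle=\ell\langle w_k,h\rangle-\mu\langle w_k,c\rangle$. Hence (3.11) gives
$$\varphi_{k+1}(y_k,w_k)=\langle y_k-y_*,w_k-w_*\rangle\le0.$$

*Claim 3. No method has a relative error below $r_N$.*

Respond to all $N$ queries as in Claim 2. Choose a unit vector $h$ orthogonal to $V_N$ and to the output, and put $z=z_N+r_Nh$. Then $\|z\|=1$ and
$$\langle y_j-z,w_j-z\rangle=\varphi_N(y_j,w_j)\le0.$$
So the set $\{(y_j,-w_j):j<N\}\cup\{(z,-z)\}$ is monotone. By Zorn's lemma it lies in the graph of a maximal monotone operator $T$. All the responses are valid answers for $T$, and $J_10=z$. The output is at distance at least $r_N$ from $z$. ∎

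The theorem of [1] needs summable errors in addition to (1.2). One might hope to produce accurate resolvents by calling a solver for (1.2) repeatedly. The next result limits that possibility.

**Corollary 3.7.** *Let $\eta_k=\sin\theta$, and suppose that the prescribed parameters satisfy $\beta_k\ge\beta>0$. Define $r_\infty\in(0,1)$ by*
$$\frac{r_\infty^2}{1-r_\infty^2}=\frac{\beta(1-\cos\theta)}{2t\cos^2\theta}.$$
*Then $r_N\ge r_\infty$ for all $N$, and $r_N\to r_\infty$ if $\beta_k\equiv\beta$. In particular, $r_N\ge\tan(\theta/2)$ if all $\beta_k\ge t\cos\theta$.*

*Proof.* The disc $D_k$ is given by $\psi^2\le2b_k\ell-\ell^2-b_k^2\cos^2\theta$. Hence
$$\max_{D_k}\frac{\psi^2}{4\ell}=\frac{b_k(1-\cos\theta)}2.$$
If $r_k\ge r_\infty$, then $r=r_\infty$ is therefore feasible in (3.4) with $a=0$. Induction gives the lower bound.

Now let $\beta_k\equiv\beta$ and $r=\lim r_k$. The maximizers in (3.4) satisfy $a^2\le r_k^2-r_{k+1}^2\to0$. Passing to a subsequence gives $\psi\sqrt{1-r^2}\ge2r\sqrt\ell$ for some $(\ell,\psi)\in D_0$, so $r\le r_\infty$. The last assertion is the case $\beta=t\cos\theta$. ∎

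**Theorem 3.8.**

*(i) If the parameters $\beta_k$ may be chosen freely and adaptively, the least relative error for $J_tu$ on the class of all maximal monotone operators is $\sqrt{\rho_N}$. Algorithm 3.1 attains it for every $N$.*

*(ii) On the class of normal cone operators $N_S$ of nonempty closed convex sets, the least relative error for the nearest zero $P_Su$ is $\sqrt{\rho_N}$, whether the $\beta_k$ are prescribed or free. The cone variant attains it for every $N$.*

*Proof.* For $T=N_S$ we have $J_tu=P_Su$, so Lemma 3.5 gives both lower bounds.

For the upper bound in (i), fix $k$, write $\tau=\tan\theta_k$, and set
$$g=\sqrt{1-\sigma_k},\quad a=\frac{\sigma_k}{\tau g},\quad B=\tau g-a,\quad\ell=\frac aB,\quad\mu=\frac{\tau\ell}g,\quad\nu=\frac{1-\ell}a.$$
Since $a/(\tau g)=M_k<1$, we have $B>0$ and $\ell=\ell_k$. Moreover,
$$\ell B^2=\sigma_k-a^2=\rho_{k+1},\qquad\nu a^2+\mu g^2=a+\ell B=2\ell B,\qquad a(\nu-\mu)=1-s_k\ge0.$$
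Equations (3.6) hold with $b=\ell(1+\tau^2)=\ell_k/(1-\eta_k^2)$. So these are tangency data for the $k$th query of Algorithm 3.1.

In Lemma 3.4 we get $M=M_k$, $Ac^k=(1-M_k)u^k$ and $Mw=-(1-M_k)d^k$. Thus $c'$ is the point (3.2). Either $1-g^2=\rho_k$, or $s_k=1$ and $\nu=\mu$. Induction now gives $\|c^k-z\|^2\le\rho_k\|z\|^2$.

For (ii), the set $N_S(\tilde u^k)$ is a cone. By Lemma 2.3, $(\tilde u^k,\alpha_kd^k/\ell_k)$ is therefore an answer to the query $(u^k,\ell_k)$. So every run of the cone variant is a run of Algorithm 3.1 with $t=1$, and (i) applies. ∎

These lower bounds use only $N$ inexact answers, and all later subproblems may be solved exactly. Assuming $\sum\|e^k\|<\infty$, as in [1], therefore does not avoid them.

## 4. Applications

We turn to the two problem classes considered in [1]. The first is the minimization of a proper closed convex function $f$, for which $T=\partial f$. Theorem 3.8 and Lemma 3.5 immediately give the following result.

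**Theorem 4.1.** *Algorithm 3.1 computes the minimizer of $f+\|\cdot-u\|^2/(2t)$ with relative error $\sqrt{\rho_N}$, and no $N$-step method does better on all proper closed convex $f$. For the minimizer of $f$ nearest to $u$, no $N$-step method has relative error below $\sqrt{\rho_N}$ on the convex functions that have a Lipschitz gradient and attain their minimum.*

With free parameters, subdifferentials are thus exactly as hard for resolvent computation as general maximal monotone operators.

The second class consists of generalized variational inequalities: find $z\in C$ and $\zeta\in F(z)$ with $\langle\zeta,x-z\rangle\ge0$ for all $x\in C$. We assume that $T=F+N_C$ is maximal monotone, that the solution set $S$ is nonempty, and that for some $\kappa>0$,
$$\operatorname{dist}(y,S)\le\kappa\|v\|\qquad\text{whenever }v\in T(y).\tag{4.1}$$

**Theorem 4.2.** *Under these assumptions, let $z=P_Su$ and $R=\|u-z\|$.*

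*(i) For each $\kappa>0$, every $N$-step method has relative error at least $\sqrt{\rho_N}$ for $z$, even if $C=H$ and $F$ is single-valued and Lipschitz.*

*(ii) Algorithm 3.1 satisfies $\|c^N-z\|\le(\sqrt{\rho_N}+\sqrt{\kappa/t})R$. With free parameters, the bound in (i) is therefore the exact infimum.*

*(iii) Let $\eta_k=\sin\theta$, and let $\beta_k\to\infty$ be prescribed. The iteration (1.2)–(1.4) with $u^0=u$, $\lambda_k=1/(k+2)$ and $\gamma_k=0$ satisfies*
$$\|u^N-z\|\le\frac{\tan\theta+o(1)}{\sqrt N}\,R$$
*uniformly over problems with the given $\kappa$. It thus attains the bound in (i) asymptotically.*

*Proof.* (i) Take $F=\nabla f$, with $f$ from (3.8) and $\epsilon=\kappa/(N+1)$. At any point $y$, optimality of $\pi$ gives
$$1-\langle m_i,y\rangle\le\kappa\sum_j\pi_j=-\kappa\langle\nabla f(y),z\rangle\le\kappa\|\nabla f(y)\|.$$
Hence $y+\kappa\|\nabla f(y)\|z\in S$, which proves (4.1). Now apply Lemma 3.5.

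For the other parts, translate so that $z=0$. Since $\langle u,\cdot\rangle\le0$ on $S$, condition (4.1) gives
$$\langle u,y\rangle\le\kappa R\|v\|\qquad\text{whenever }v\in T(y).\tag{4.2}$$

(ii) For $y=J_tu$, monotonicity gives $\|y\|^2\le\langle u,y\rangle$, and so $\|u-y\|\le R$. By (4.2), $\|y\|^2\le\kappa R^2/t$. Theorem 3.8 and the triangle inequality finish the proof.

(iii) Put $c^0=u$, $c^{k+1}=P_C[u^k-\alpha_kd^k]$, $s=1/(k+1)$ and $p=u^k-\tilde u^k$. Then $u^k=su+(1-s)c^k$. Monotonicity gives $\langle d^k,u^k\rangle\ge\langle d^k,p\rangle$, so Lemma 2.3 yields
$$\begin{aligned}\|c^{k+1}\|^2&\le\|u^k\|^2-\|p\|^2\cos^2\theta\\&=(1-s)^2\|c^k\|^2+2s\langle u,u^k\rangle-s^2R^2-\|p\|^2\cos^2\theta.\end{aligned}$$
Since $\|d^k\|\le2\|p\|$, inequality (4.2) gives $\langle u,u^k\rangle\le(1+2\kappa/\beta_k)R\|p\|$. Maximize over $\|p\|$, multiply by $(k+1)^2$ and sum to obtain
$$N^2\|c^N\|^2\le R^2\sum_{k<N}\Big(\frac{(1+2\kappa/\beta_k)^2}{\cos^2\theta}-1\Big).$$
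The summands tend to $\tan^2\theta$, and $\|u^N\|\le\|c^N\|+R/(N+1)$. ∎

## 5. Some Numerical Values

Table 1 evaluates (3.3). Its entries are rounded worst-case values, not experimental results.

**Table 1.** The optimal relative error $\sqrt{\rho_N}$ for a constant tolerance.

| $\eta$ | $N=1$ | $N=2$ | $N=3$ | $N=4$ | $N\to\infty$ |
|---|---|---|---|---|---|
| 0.1 | 0.050 | 0.043 | 0.039 | 0.036 | $0.101/\sqrt N$ |
| 0.5 | 0.268 | 0.235 | 0.213 | 0.197 | $0.577/\sqrt N$ |
| 0.9 | 0.627 | 0.577 | 0.542 | 0.515 | $2.065/\sqrt N$ |

The experiment in [1] allows tolerance $0.9$ and stops after about 30 iterations on a problem with four variables. For that tolerance, (3.3) gives $1/\rho_{30}\le2.546+29\cdot0.456<16$. In high dimension, therefore, no 30-step method can guarantee to come within $\|u-z\|/4$ of the nearest solution, whatever its parameters $\beta_k$.

## 6. Conclusion

For deterministic methods in sufficiently high dimension, recursion (3.4) gives the exact worst-case accuracy with which the subproblems (1.2) determine $J_tu$. The three-term form of the correction step in [1] cannot be improved for this task, although its coefficients must be chosen differently. For the nearest zero, the optimal error is known exactly for normal cones, and under a linear error bound when the parameters are free. Under an error bound with prescribed $\beta_k\to\infty$, we have determined it only asymptotically, and only for a constant tolerance.

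## References

[1] L. Huang, S. Liu, and W. Gao, "An approximate proximal point algorithm for maximal monotone inclusion problems," Hindawi, 2011.

[2] R. E. Bruck, "A strongly convergent iterative solution of $0\in Ux$ for a maximal monotone operator $U$ in Hilbert space," *Journal of Mathematical Analysis and Applications*, vol. 48, pp. 114–126, 1974.

[3] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM Journal on Control and Optimization*, vol. 14, pp. 877–898, 1976.

[4] O. Güler, "On the convergence of the proximal point algorithm for convex minimization," *SIAM Journal on Control and Optimization*, vol. 29, pp. 403–419, 1991.

[5] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

[6] M. V. Solodov and B. F. Svaiter, "A hybrid projection-proximal point algorithm," *Journal of Convex Analysis*, vol. 6, pp. 59–70, 1999.

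[7] M. V. Solodov and B. F. Svaiter, "A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator," *Set-Valued Analysis*, vol. 7, pp. 323–345, 1999.

[8] X. Qin, S. M. Kang, and Y. J. Cho, "Approximating zeros of monotone operators by proximal point algorithms," *Journal of Global Optimization*, vol. 46, pp. 75–87, 2010.

[9] J. Park and E. K. Ryu, "Exact optimal accelerated complexity for fixed-point iterations," in *Proceedings of the 39th International Conference on Machine Learning*, 2022.

[10] Z. Jia, Y. Shehu, and Y. Yao, "Anderson acceleration of the proximal point method: the exact adaptive minimax, a spectral phase transition, and optimal safeguarding," arXiv:2607.24643, 2026.

[11] M. Barré, A. B. Taylor, and F. Bach, "Principled analyses and design of first-order methods with inexact proximal operators," *Mathematical Programming*, vol. 201, pp. 185–230, 2023.

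[12] C. H. J. Pang, "First order constrained optimization algorithms with feasibility updates," arXiv:1506.08247, 2015.

[13] P. Barros, V. Guigues, R. Behling, and L.-R. Santos, "New operator designs for Halpern iterations with explicit rates under Hölder error bounds," arXiv:2601.14451, 2026.

[14] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[15] Y. Drori and A. Taylor, "On the oracle complexity of smooth strongly convex minimization," *Journal of Complexity*, vol. 68, 2022.

[16] S. Bubeck, Y. T. Lee, and M. Singh, "A geometric alternative to Nesterov's accelerated gradient descent," arXiv:1506.08187, 2015.

[17] H. Debrunner and P. Flor, "Ein Erweiterungssatz für monotone Mengen," *Archiv der Mathematik*, vol. 15, pp. 445–447, 1964.
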